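# A Short Spectral Proof of Convergence for $\ell_2$-relaxed Truncated $\ell_0$ Optimization in Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Wang, Liu, Wang and Gao introduced the *proximal alternating adaptive hard thresholding* (PAAHT) method for image restoration in tight frames. Their main theorem states that, for an injective degradation matrix, the iterates converge at rate $\mathcal O(1/\sqrt k)$ and the support of the coefficient vector is eventually constant. We give a short proof from first principles, in the same setting of fixed model parameters and proximal parameters varying between two positive bounds. After finitely many steps the iterates are given by an explicit eigenvector expansion, and one scalar inequality then yields both conclusions. The proof covers the support on the unpenalized coordinates, where the original argument has a gap. It also gives an R-linear rate and does not need injectivity.

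*Keywords:* Tight frame, Hard thresholding, Alternating minimization, Support identification, Linear convergence

## 1. Introduction

In image restoration one observes $\mathbf y=\mathbf A\mathbf x+\omega$, where $\mathbf A$ describes a degradation such as blur and $\omega$ is noise, and one seeks the image $\mathbf x$. A common regularizer counts the nonzero entries of a vector $\mathbf a$ that approximates the frame coefficients $\mathcal D\mathbf x$. He et al. [5] count only the entries in a prescribed set $T$. The remaining entries, indexed by $S$, are believed to be significant and are left unpenalized. Their PAAHT method alternates a linear solve for $\mathbf x$ with a thresholding step for $\mathbf a$.

Theorem 3.1 of [5] asserts that, if $\mathbf A^T\mathbf A\succ0$, then the iterates $(\mathbf x^k,\mathbf a^k)$ converge with error $\mathcal O(1/\sqrt k)$, and the support of $\mathbf a^k$ is eventually constant. The argument there constructs an auxiliary objective by Cholesky factorization and derives a descent estimate from its Lipschitz gradient. It then examines four cases for the support, imports a complexity bound for projected gradient descent, and converts that bound by strong convexity.

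This paper proves the theorem without those tools. We keep the setting of [5]: the model parameters are fixed and the proximal parameters lie between two positive bounds. The contributions are as follows.

- We derive convergence, the rate and the stabilization of the support from one formula for the iterates. Beyond elementary facts, we use only the diagonalization of a real symmetric matrix.
- We prove the support assertion on all coordinates. The usual thresholding argument applies only on $T$, and the estimate used on $S$ in [5] is false (Section 4).
- The same proof gives the rate $\mathcal O(q^k)$ with $q<1$, and it applies to every matrix $\mathbf A$.

Section 2 reviews earlier analyses and identifies what we borrow from them. Section 3 contains the model, the algorithm and the complete proof. Section 4 gives two examples, and Section 5 concludes.

## 2. Related work

Table 1 lists the notation, which follows [5].

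| Notation | Meaning |
|---|---|
| $\mathcal D,\ \mathcal D^*$ | Analysis matrix and its transpose |
| $\mathcal S(\mathbf a)$ | The support $\{i:a_i\ne0\}$ |
| $T,\ S$ | The penalized indices and their complement |
| $\lVert\mathbf a_T\rVert_0$ | The number of $i\in T$ with $a_i\neq0$ |
| $\mathbf B\preceq\mathbf C$ | $\mathbf C-\mathbf B$ is positive semidefinite |

Table 1: Notation.

### 2.1. Iterative hard thresholding

Blumensath and Davies [2] analyzed $\ell_0$-penalized least squares with a constant step. They observed that a thresholded coordinate must jump by a fixed amount to enter or leave the support. Since the steps tend to zero, the support freezes and the method becomes a Landweber iteration [6]. This is the closest precedent for our proof, and we keep its outline.

The same jump argument appears in Fornasier and Ward [4] and in Lu [7]. Lu treats smooth convex fidelity terms and obtains a linear rate under strong convexity. Zhang and Zhang [10] obtain an R-linear rate for convex quadratic fidelity terms. Thus neither the jump argument nor linear convergence of hard thresholding is new.

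### 2.2. Alternating minimization in tight frames

Yang, Shen and Liu [9] treated the case $S=\emptyset$, and [5] adapts their analysis. Related tight frame schemes are studied by Shen, Xu and Zeng [8] and by Fang, Xu and Yan [3], who also reduce the problem to a fixed support. We apply the descent inequality directly to the joint objective, as is standard for proximal alternating minimization [1]. We do not need the Kurdyka–Łojasiewicz theory used in [1].

### 2.3. Unpenalized coordinates

The jump argument says nothing about a coordinate in $S$. Convergence does not settle the matter either, since a sequence tending to zero can switch between zero and nonzero values forever. We exclude this by the dominant-eigenvalue argument familiar from the power method. It uses the eigenvector expansion that already proves convergence, so it needs no further estimate. We are not aware of an earlier proof of this part of the theorem.

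## 3. The model, the algorithm and the proof

### 3.1. The $\ell_2$-relaxed truncated $\ell_0$ model

Let $\mathbf A\in\mathbb R^{m\times n}$ and $\mathbf y\in\mathbb R^m$, and let $\mathcal D\in\mathbb R^{N\times n}$ satisfy $\mathcal D^*\mathcal D=\mathbf I$. Fix $T\subseteq\{1,\dots,N\}$ and $\lambda,\mu>0$. The objective is

$$
\psi(\mathbf x,\mathbf a)=\lambda\|\mathbf a_T\|_0+\frac\mu2\|\mathcal D\mathbf x-\mathbf a\|_2^2+\frac12\|\mathbf y-\mathbf A\mathbf x\|_2^2 .
$$

### 3.2. The PAAHT algorithm

As in [5, Algorithm 1], the proximal parameters are chosen from an interval of positive numbers, $0<d_{\min}\le d_k\le d_{\max}$. They are otherwise arbitrary. Put

$$
t_k=\frac{\mu}{\mu+d_k},\qquad \tau=\frac{\mu}{\mu+d_{\max}},\qquad\text{so that}\quad 0<\tau\le t_k<1 .
$$

Starting from any $\mathbf a^0\in\mathbb R^N$, the iteration [5, (19)] is

$$
\begin{aligned}
\mathbf x^{k+1}&=(\mathbf A^T\mathbf A+\mu\mathbf I)^{-1}(\mathbf A^T\mathbf y+\mu\mathcal D^*\mathbf a^k),\\
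\mathbf z^k&=(1-t_k)\mathbf a^k+t_k\mathcal D\mathbf x^{k+1},\\
a_i^{k+1}&=\begin{cases}0,& i\in T\text{ and }|z_i^k|<\sqrt{2\lambda/(\mu+d_k)},\\ z_i^k,&\text{otherwise.}\end{cases}
\end{aligned}
\tag{1}
$$

These updates satisfy

$$
\mathbf x^{k+1}\in\operatorname*{argmin}_{\mathbf x}\psi(\mathbf x,\mathbf a^k),\qquad
\mathbf a^{k+1}\in\operatorname*{argmin}_{\mathbf a}\Big\{\psi(\mathbf x^{k+1},\mathbf a)+\frac{d_k}2\|\mathbf a-\mathbf a^k\|_2^2\Big\}.
\tag{2}
$$

Indeed, $\mathbf x^{k+1}$ solves the normal equations of the first problem. The second objective equals $\lambda\|\mathbf a_T\|_0+\frac{\mu+d_k}2\|\mathbf a-\mathbf z^k\|_2^2$ up to a constant. In each coordinate it is minimized by the cheaper of $0$ and $z_i^k$, which is the choice made in (1).

### 3.3. Convergence analysis

**Theorem 3.1.** *In the setting of Sections 3.1 and 3.2, with no rank assumption on $\mathbf A$, the sequence (1) has the following properties.*

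*(i) There are $(\mathbf x^*,\mathbf a^*)$, $C>0$ and $q\in(0,1)$ such that*

$$
\|\mathbf a^k-\mathbf a^*\|_2+\|\mathbf x^k-\mathbf x^*\|_2\le Cq^k\qquad(k\ge1).
$$

*In particular, both errors are $\mathcal O(1/\sqrt k)$.*

*(ii) There is a positive integer $k_0$ such that $\mathcal S(\mathbf a^k)=\mathcal S(\mathbf a^{k_0})$ for all $k\ge k_0$.*

The case $\mathbf A^T\mathbf A\succ0$ contains all of [5, Theorem 3.1].

**Proof.** *Step 1: thresholding becomes a fixed projection.* By (2), for $k\ge1$,

$$
\psi(\mathbf x^{k+1},\mathbf a^{k+1})+\frac{d_{\min}}2\|\mathbf a^{k+1}-\mathbf a^k\|_2^2\le\psi(\mathbf x^{k+1},\mathbf a^k)\le\psi(\mathbf x^k,\mathbf a^k).
$$

Since $\psi\ge0$, it follows that $\mathbf a^{k+1}-\mathbf a^k\to\mathbf 0$. For $i\in T$ and $k\ge1$, the entry $a_i^k$ is either zero or at least $\sqrt{2\lambda/(\mu+d_{\max})}$ in modulus. Hence, for some $K\ge1$, the set $Z=\{i\in T:a_i^k=0\}$ is the same for all $k\ge K$. Let $\mathbf P$ be the orthogonal projection that sets the coordinates in $Z$ to zero. Then

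$$
\mathbf a^k=\mathbf P\mathbf a^k,\qquad \mathbf a^{k+1}=\mathbf P\mathbf z^k\qquad(k\ge K).
\tag{3}
$$

*Step 2: a formula for the iterates.* By (1), $\mathcal D\mathbf x^{k+1}=\mathbf M\mathbf a^k+\mathbf b$, where $\mathbf b$ is a fixed vector and

$$
\mathbf M=\mu\mathcal D(\mathbf A^T\mathbf A+\mu\mathbf I)^{-1}\mathcal D^*,\qquad 0\preceq\mathbf M\preceq\mathcal D\mathcal D^*\preceq\mathbf I .
$$

So $\mathbf H=\mathbf I-\mathbf P\mathbf M\mathbf P$ is symmetric with eigenvalues in $[0,1]$, and (3) gives

$$
\mathbf a^{k+1}=\mathbf a^k-t_k(\mathbf H\mathbf a^k-\mathbf P\mathbf b)\qquad(k\ge K).
$$

The steps tend to zero and $t_k\ge\tau$, so $\mathbf H\mathbf a^k\to\mathbf P\mathbf b$. The range of $\mathbf H$ is closed, hence $\mathbf P\mathbf b=\mathbf H\bar{\mathbf a}$ for some $\bar{\mathbf a}$. Therefore

$$
\mathbf a^{k+1}-\bar{\mathbf a}=(\mathbf I-t_k\mathbf H)(\mathbf a^k-\bar{\mathbf a})\qquad(k\ge K).
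$$

Let $h_1<\dots<h_r$ be the distinct positive eigenvalues of $\mathbf H$, and put $h_0=0$. For $j\ge1$, let $\mathbf v_j$ be the component of $\mathbf a^K-\bar{\mathbf a}$ in the eigenspace of $h_j$. Let $\mathbf v_0$ be $\bar{\mathbf a}$ plus the component of $\mathbf a^K-\bar{\mathbf a}$ in $\ker\mathbf H$. Then

$$
\mathbf a^k=\sum_{j=0}^rp_k(h_j)\,\mathbf v_j,\qquad p_k(h)=\prod_{l=K}^{k-1}(1-t_lh)\qquad(k\ge K).
\tag{4}
$$

*Step 3: the slowest term dominates.* Since $\tau\le t_l<1$, we have $0<1-t_lh\le1$ for $h\in[0,1]$. So for $0\le h<h'\le1$,

$$
0<\frac{p_k(h')}{p_k(h)}=\prod_{l=K}^{k-1}\Big(1-\frac{t_l(h'-h)}{1-t_lh}\Big)\le\big(1-\tau(h'-h)\big)^{k-K}.
\tag{5}
$$

Take $h=0$ in (5) and note that $p_k(0)=1$. Every term of (4) with $j\ge1$ then decays geometrically, so $\mathbf a^k$ converges geometrically to $\mathbf a^*=\mathbf v_0$. Since $\mathbf x^{k+1}$ is a fixed affine function of $\mathbf a^k$, it converges geometrically too. This proves (i).

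Now fix any coordinate $i$. If $(\mathbf v_j)_i=0$ for every $j$, then $a_i^k=0$ for all $k\ge K$. Otherwise, let $j\ge0$ be the least index with $(\mathbf v_j)_i\ne0$. By (4) and (5),

$$
a_i^k/p_k(h_j)\longrightarrow(\mathbf v_j)_i\ne0,
$$

so $a_i^k\neq0$ for all large $k$. There are finitely many coordinates, and (ii) follows. $\square$

## 4. Examples

The following examples are not needed for the proof. Take $m=n=N=1$, $\mathbf A=\mathcal D=1$, $\lambda=\mu=d_k=1$, $T=\emptyset$ and $a^0=1+y$. Then (1) becomes $a^{k+1}=(3a^k+y)/4$, so

$$
a^k=y+(3/4)^k .
$$

### 4.1. Support changes without large jumps

Let $y=-(3/4)^s$ for an integer $s\ge1$. Then $a^k=0$ exactly when $k=s$. The support changes between steps $s$ and $s+1$, although $|a^{s+1}-a^s|=\frac14(3/4)^s$ can be arbitrarily small.

This contradicts inequality (27) of [5], which would require a jump of size at least $1$ on $S$. Such a bound is valid for support changes within $T$, as in Step 1. Changes within $S$ need a different argument, which Step 3 supplies.

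### 4.2. Limits of the conclusion

Let $y=0$. Then $a^k=(3/4)^k$, so the convergence in Theorem 3.1 need not be superlinear. Moreover, $a^k\neq0$ for every $k$, whereas $a^*=0$. Thus the eventual support of the iterates can be strictly larger than the support of their limit.

## 5. Conclusions

With fixed model parameters and proximal parameters between two positive bounds, PAAHT is eventually an affine iteration governed by one symmetric matrix. Diagonalizing that matrix gives formula (4). Inequality (5) then gives R-linear convergence and stabilization of the whole support, for any degradation matrix. As in [5], the result is asymptotic: the constants depend on the data and on the run, and no bound on $k_0$ is claimed.
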